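# ON SUBLEVEL SETS AND STATIONARY POINTS OF THE NIKAIDO-ISODA REFORMULATION OF PLAYER CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines on which classes of games the regularized Nikaido-Isoda function can be minimized without getting trapped. We consider player convex games with a compact feasible set and a constant positive linear dependence condition. Constraints that are not affine in a player's own variable are linearized in the definition of the function. On every class that is invariant under taxing, tightening of constraints, and averaging of costs, all sublevel sets of the function are acyclic if and only if all equilibrium sets are. If the class is also open, the function is optimal in the following sense: whenever each game has *some* smooth reformulation with a convex feasible set, compact sublevel sets and no spurious stationary points, the Nikaido-Isoda function has no spurious stationary points either. For linear constraints, arbitrary private polyhedra, and open convex restrictions on each player's second derivatives, an explicit sign condition decides the matter. If it holds, every stationary point is an equilibrium. If it fails, every merit function that depends continuously on the data has spurious local minimizers for some game.

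**Key Words:** Generalized Nash equilibrium problem, shared constraints, Nikaido-Isoda function, stationary point, acyclic set, Vietoris-Begle theorem.

**AMS subject classifications:** 91A10, 90C26, 90C31, 90C33.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), player $\nu\in\{1,\dots,N\}$ chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and pays $\theta_\nu(x)$. There are $m$ constraints $g_i(x)\le0$. The $i$-th one is imposed on a nonempty set $O_i$ of players, its *owners*, so that a shared constraint is listed only once. Player $\nu$ solves

$$Q_\nu(x^{-\nu}):\qquad \min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g_i(x^\nu,x^{-\nu})\le0\ \text{ for all $i$ with }\nu\in O_i .$$

A point $x$ is an *equilibrium* if $x^\nu$ solves $Q_\nu(x^{-\nu})$ for every $\nu$. The set $E$ of equilibria lies in $W:=\{x\mid g(x)\le0\}$. Throughout, a *game* is a GNEP with the following properties.

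**Assumption 1.1**

*(a) All $\theta_\nu$ and $g_i$ are twice continuously differentiable. The function $\theta_\nu$, and each $g_i$ with $\nu\in O_i$, is convex in $x^\nu$.*

*(b) The set $W$ is nonempty and compact.*

*(c) If gradients $\nabla_{x^\nu}g_i(\bar x)$, $i\in J$, of constraints owned by one player $\nu$ are positively linearly dependent at some $\bar x\in W$, then they are linearly dependent at all points near $\bar x$.*

Part (c) is the constant positive linear dependence condition of [17], required also for inactive constraints. It holds for linear constraints. It also holds for scalar players if no derivative $\partial g_i/\partial x^\nu$, $\nu\in O_i$, vanishes on $W$. Neither the Slater condition nor uniqueness of multipliers is assumed.

The regularized Nikaido-Isoda function gives a nonnegative function $V$ on $W$ whose zero set is all of $E$, see [6, 7]. Harms, Kanzow and Stein [13] showed that, up to exceptional points, $V$ is differentiable at its local minimizers, and they solved GNEPs by descent on $V$. This approach needs the points at which descent stops to be equilibria. We call a stationary point or local minimizer *spurious* if it is not an equilibrium. Example 3.2 of [13] has a spurious local minimizer. The question is when such points can be excluded, and whether another merit function would do better.

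Sufficient conditions are known for several reformulations. They are available for variational inequalities [9], normalized equilibria [14], quasi-equilibrium problems [2], and the Karush-Kuhn-Tucker (KKT) system of a GNEP [4, 5]. Each is a monotonicity or matrix condition adapted to one particular function. Exact characterizations exist for the quadratic program associated with a linear complementarity problem [3, 10]. It is also well understood that the absence of spurious stationary points restricts the topology of the solution set. See [8, 21] for arguments of this type, and [11] for connectedness results obtained by degree theory.

We prove a converse: on invariant classes of games, the topology of the equilibrium sets is the *only* obstruction, and $V$ is free of traps whenever this obstruction vanishes. Here a compact set is *acyclic* if it has the Čech cohomology of a point. Acyclic sets are nonempty and connected, and contractible compact sets are acyclic.

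- Let a class of games be invariant under the three operations of Definition 2.3. Then all equilibrium sets are acyclic if and only if all sublevel sets of $V$ are acyclic (Theorem 3.3).
- Let the class also be open. If each of its games has any smooth reformulation, in the sense of Section 4, without spurious stationary points, then every stationary point of $V$ is an equilibrium (Theorem 4.3). That reformulation may use extra variables and need not be computable.
- Consider linear constraints, arbitrary private polyhedra, and open convex restrictions on each player's second derivatives. Then either $V$ has no spurious stationary points, or every merit function that is continuous in the data has spurious local minimizers. A sign condition tells which (Theorem 5.3).

The first two results use no monotonicity, and they allow shared constraints and nonisolated equilibria. Our function $V$ is exactly the one of [13] if each constraint is affine in the variable of each of its owners. Other constraints are linearized in its definition, as in [20].

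Section 2 introduces $V$ and the classes of games. Sections 3 and 4 treat sublevel sets and stationary points, respectively. Section 5 specializes to linear constraints and gives examples, and Section 6 collects final remarks.

## 2 The Optimization Reformulation

We write $s_i:=-g_i$ and $F(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$. A multiplier $\lambda\ge0$ has one entry $\lambda_{i\nu}$ for each constraint $i$ and each $\nu\in O_i$. We put $\lambda_i:=(\lambda_{i\nu})_{\nu\in O_i}$ and denote the $\ell_1$-norm of multipliers by $|\cdot|$, while $\|\cdot\|$ is the Euclidean norm. Let $B(x)\lambda\in\mathbb R^n$ be the vector with blocks $\sum_{i:\,\nu\in O_i}\lambda_{i\nu}\nabla_{x^\nu}g_i(x)$.

Assumption 1.1(c) is a constraint qualification for each player [1]. Hence $x\in W$ is an equilibrium if and only if some $\lambda\ge0$ satisfies

$$F(x)+B(x)\lambda=0,\qquad s_i(x)|\lambda_i|=0,\quad i=1,\dots,m. \tag{1}$$

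Fix $\alpha>0$. For $x\in W$ let

$$D(x):=\{d\in\mathbb R^n\mid \nabla_{x^\nu}g_i(x)^\top d^\nu\le s_i(x)\ \text{ for all $i$ and }\nu\in O_i\},$$

$$f(x,d):=\sum_{\nu=1}^N\big[\theta_\nu(x^\nu+d^\nu,x^{-\nu})-\theta_\nu(x)\big]+\frac\alpha2\|d\|^2,\qquad \tilde f(x,d):=F(x)^\top d+\frac\alpha2\|d\|^2 .$$

We study the two functions

$$V(x):=\max_{d\in D(x)}\big(-f(x,d)\big),\qquad \tilde V(x):=\max_{d\in D(x)}\big(-\tilde f(x,d)\big).$$

The first is the regularized Nikaido-Isoda function, and the second is the regularized gap function of [9] in its version for moving constraints.

The following lemma replaces boundedness of the multiplier sets, which fails where a player's Slater condition does.

**Lemma 2.1** *There is $\gamma>0$ such that, for all $x\in W$ and $\lambda\ge0$, some $\lambda'$ satisfies*

$$0\le\lambda'\le\lambda,\qquad B(x)\lambda'=B(x)\lambda,\qquad |\lambda'|\le\gamma\|B(x)\lambda\|.$$

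**Proof.** Choose $\lambda'$ of least $\ell_1$-norm subject to the first two conditions. The columns of $B(x)$ in its support are positively linearly independent, since otherwise $\lambda'$ could be reduced.

Suppose that no $\gamma$ works. By compactness and normalization, there are points $x_k\to\bar x$ in $W$ and a fixed set of columns that is positively independent at every $x_k$ and positively dependent at $\bar x$. Take a minimal subset that is positively dependent at $\bar x$. It belongs to a single player, and by minimality its kernel at $\bar x$ is spanned by one strictly positive vector. By Assumption 1.1(c) these columns have a unit kernel vector at $x_k$ for large $k$. Up to sign, these vectors converge to a strictly positive one. So the columns are positively dependent at $x_k$ for large $k$, a contradiction. □

Passing from $\lambda$ to $\lambda'$ preserves all upper bounds on the components. Consequently, sets defined by the existence of a multiplier with such bounds are closed, because the multipliers can be chosen bounded along a convergent sequence. We will use this repeatedly.

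**Proposition 2.2** *Put*

$$G(x,\lambda):=\max_{d\in\mathbb R^n}\big(-f(x,d)-d^\top B(x)\lambda\big)+\sum_{i=1}^m s_i(x)|\lambda_i| .$$

*The following statements hold, and they remain true with $\tilde f,\tilde V$ and the corresponding function $\tilde G$.*

*(a) $V(x)=\min_{\lambda\ge0}G(x,\lambda)$ on $W$. The minimizers are the KKT multipliers of the problem defining $V(x)$, and one of them lies in a bounded set independent of $x$.*

*(b) $V$ and the unique maximizer $d(x)\in D(x)$ are continuous on $W$.*

*(c) $V\ge0$ on $W$, and $V(x)=0\iff d(x)=0\iff x\in E$.*

**Proof.** The set $D(x)$ is a polyhedron containing $0$, and $f(x,\cdot)$ is strongly convex. So the duality formula and the description of its minimizers hold.

From $\tilde f(x,d(x))\le f(x,d(x))\le0$ we see that $d(x)$ is bounded on $W$. An optimal $\lambda$ satisfies $B(x)\lambda=-\nabla_df(x,d(x))$, and the vector $\lambda'$ of Lemma 2.1 is optimal as well. This proves (a).

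The function $G$ and its inner maximizer are continuous, and this maximizer equals $d(x)$ for optimal $\lambda$. Thus (b) follows from (a). Finally, $d=0$ is optimal exactly when (1) is solvable, which gives (c). □

By Danskin's theorem, $\nabla_xG$ exists and is jointly continuous. It is obtained by differentiating with the inner maximizer held fixed.

**Definition 2.3** Consider the following operations on a game.

- *Taxing:* add $(q^\nu)^\top x^\nu+\sum_{i:\,\nu\in O_i}\kappa_{i\nu}g_i(x)$ to $\theta_\nu$, where $q\in\mathbb R^n$ and $\kappa\ge0$.
- *Tightening:* replace $g$ by $g+\sigma$, where $\sigma\ge0$ is such that the feasible set stays nonempty.
- *Averaging:* replace each $\theta_\nu$ by $\int_0^1\theta_\nu(x^\nu+rd^\nu,x^{-\nu})\,dr$, where $d\in\mathbb R^n$.

A class of games is *invariant* if it is closed under taxing and tightening. It is *fully invariant* if it is also closed under averaging. It is *open* if each of its games has a $\delta>0$ with the following property: adding to one cost function any $\eta\in C_c^\infty(\mathbb R^n)$ with $\sup\|\nabla^2\eta\|<\delta$ gives a game of the class.

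The three operations preserve Assumption 1.1. For linear constraints, taxing and tightening merely change the linear cost terms and the right-hand sides. Averaging preserves every convex restriction on the second derivatives of a single cost function that holds at all points. If $F^d$ denotes the map $F$ of the averaged game, then

$$f(x,d)=F^d(x)^\top d+\frac\alpha2\|d\|^2 . \tag{2}$$

We use Čech cohomology with integer coefficients and three standard facts about compact metric spaces [19, Chapter 6].

- **(T1)** A continuous surjection with acyclic fibers induces an isomorphism in cohomology (Vietoris-Begle).
- **(T2)** If $Z_1$, $Z_2$ and $Z_1\cup Z_2$ are acyclic, then so is $Z_1\cap Z_2$ (Mayer-Vietoris).
- **(T3)** The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies. The cohomology of a compact subset of $\mathbb R^n$ is the direct limit of the singular cohomologies of its open neighborhoods.

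## 3 Sublevel Sets

The function $G$ allows errors in both conditions of (1). We first deal with the complementarity error. For $\tau\in\mathbb R^m_+$ put

$$E_\tau:=\{x\in W\mid \exists\lambda\ge0:\ F(x)+B(x)\lambda=0,\ \ s_i(x)|\lambda_i|\le\tau_i\ \text{ for all }i\}.$$

This set is compact, and $E_0=E$. An approximate solution of (1) can be made exact in two ways: by tightening a constraint until it is active, or by turning its multiplier into a tax. The next proof glues these two ways together.

**Proposition 3.1** *If all games of an invariant class have acyclic equilibrium sets, then $E_\tau$ is acyclic for all of its games and all $\tau\ge0$.*

**Proof.** We use induction on the number of nonzero entries of $\tau$, simultaneously for all games of the class. The case $\tau=0$ is the hypothesis. Let $\tau_i>0$, and let $\tau'$ arise from $\tau$ by setting this entry to zero. For $x\in W$ define the convex set

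$$\Lambda(x):=\{\lambda\ge0\mid F(x)+B(x)\lambda=0,\ \ s_j(x)|\lambda_j|\le\tau_j\text{ for }j\ne i\}.$$

The set $X:=\{x\in W\mid\Lambda(x)\neq\emptyset\}$ is compact. With $R:=\gamma\max_W\|F\|$ let

$$P:=\{(a,k)\in\mathbb R_+\times\mathbb R_+^{O_i}\mid a\le\max_Ws_i,\ \ |k|\le R,\ \ a|k|\le\tau_i\}.$$

This set is compact and star-shaped about the origin. Define

$$Z_1:=\{(x,a,k)\in W\times P\mid s_i(x)=a,\ \ \lambda_i\ge k\text{ for some }\lambda\in\Lambda(x)\},$$

$$Z_2:=\{(x,a,k)\in W\times P\mid s_i(x)\ge a,\ \ \lambda_i=k\text{ for some }\lambda\in\Lambda(x)\}.$$

Both sets are compact. To see this, apply Lemma 2.1 to the vector obtained from $\lambda$ by subtracting $k$ from $\lambda_i$.

*The union is acyclic.* Given $(a,k)\in P$, tighten constraint $i$ by $a$, and add $k_\nu g_i$ to the cost of each $\nu\in O_i$. The set $E_{\tau'}$ of this game consists of the points $x\in W$ with $s_i(x)\ge a$ for which some $\lambda\in\Lambda(x)$ satisfies

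$$\lambda_i\ge k,\qquad (s_i(x)-a)\,|\lambda_i-k|=0 .$$

This is precisely the fiber of $Z:=Z_1\cup Z_2$ over $(a,k)$. It is acyclic by induction, so $Z$ is acyclic by (T1).

*Both parts are acyclic.* Project to $x$. The fiber of $Z_1$ over $x\in X$ is convex and contains $(s_i(x),0)$. The fiber of $Z_2$ retracts, by shrinking $a$ to zero, onto the convex set $\{\lambda_i\mid\lambda\in\Lambda(x),\ |\lambda_i|\le R\}$. This set is nonempty by Lemma 2.1. Hence both projections $Z_1\to X$ and $Z_2\to X$ induce isomorphisms in cohomology. They factor through the acyclic space $Z$. Therefore $X$, $Z_1$ and $Z_2$ are acyclic.

By (T2), $Z_1\cap Z_2$ is acyclic. Its fiber over $x$ can be identified with the convex set

$$\{\lambda_i\mid\lambda\in\Lambda(x),\ |\lambda_i|\le R,\ s_i(x)|\lambda_i|\le\tau_i\}.$$

By Lemma 2.1 this set is nonempty exactly for $x\in E_\tau$. A last application of (T1) shows that $E_\tau$ is acyclic. □

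The error in the first equation of (1) is handled by an intersection lemma. Its proof is the double fibration argument familiar from the Fourier-Sato transform [15, Chapter III]. We need cohomology with compact supports, $H_c^*$, and the following fact [15, Chapter II]. A continuous map $p:S\to T$ of locally compact spaces has a spectral sequence $H_c^j(T;R^kp_!\mathbb Z)\Rightarrow H_c^{j+k}(S)$, where the stalk of $R^kp_!\mathbb Z$ at a point is $H^k_c$ of the fiber.

**Lemma 3.2** *Let $Y$ be an acyclic compact metric space, and let $L:Y\times\mathbb R^n\to\mathbb R$ be continuous and convex in its second argument. If $C_d:=\{y\mid L(y,d)\ge0\}$ is acyclic for every $d$, then $C:=\bigcap_dC_d$ is acyclic.*

**Proof.** Consider the open set $S:=\{(y,d)\mid L(y,d)<0\}$. Its fiber over $d$ is $Y\setminus C_d$, and $H_c^*(Y\setminus C_d)=H^*(Y,C_d)=0$. Hence $H_c^*(S)=0$.

The other projection $p$ maps $S$ onto $Y\setminus C$, and its fibers are nonempty open convex subsets of $\mathbb R^n$. The inclusion of such a set into $\mathbb R^n$ induces an isomorphism on $H_c^*$. So $R^kp_!\mathbb Z$ is the constant sheaf $\mathbb Z$ on $Y\setminus C$ for $k=n$, and zero otherwise. It follows that

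$$H^j(Y,C)=H_c^j(Y\setminus C)=H_c^{j+n}(S)=0\quad\text{for all }j,$$

and $C$ is acyclic. □

**Theorem 3.3** *Let $\mathcal G$ be an invariant class and $\alpha>0$. Then (a) and (b) below are equivalent. If $\mathcal G$ is fully invariant, they are also equivalent to (c).*

*(a) Every game in $\mathcal G$ has an acyclic equilibrium set.*

*(b) The set $\{x\in W\mid\tilde V(x)\le t\}$ is acyclic for every game in $\mathcal G$ and every $t\ge0$.*

*(c) The set $\{x\in W\mid V(x)\le t\}$ is acyclic for every game in $\mathcal G$ and every $t\ge0$.*

**Proof.** Taking $t=0$ shows that each of (b) and (c) implies (a). We prove that (a) implies (c). The same argument with $\tilde f$ and $F$ in place of $f$ and $F^d$ gives (b), and it does not use averaging.

Fix a game and $t\ge0$, and let $\Delta:=\{\tau\ge0\mid\sum_i\tau_i\le t\}$. For $\tau\in\Delta$ put $r:=t-\sum_i\tau_i$ and

$$Y_\tau:=\{(x,B(x)\lambda)\mid x\in W,\ \lambda\ge0,\ s_i(x)|\lambda_i|\le\tau_i\text{ for all }i\},$$

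$$T_\tau:=\{(x,u)\in Y_\tau\mid f(x,d)+d^\top u+r\ge0\text{ for all }d\}.$$

We claim that $T_\tau$ is acyclic. The set $Y_\tau$ is closed by Lemma 2.1. Embed it into $\mathbb R^{2n}$ by $(x,u)\mapsto(x,u)/(1+\|u\|)$, and add the points $(0,\omega)$ with $\|\omega\|=1$. The result is a compact space $Y$.

For $d\in\mathbb R^n$ define a map $\pi_d$ from $Y$ to the closed unit ball by

$$\pi_d(x,u):=\frac{u+F^d(x)}{1+\|u+F^d(x)\|},\qquad \pi_d(\omega):=\omega .$$

It is continuous because $F^d$ is bounded on $W$. Its fibers over the sphere are single points. Its fiber over $v/(1+\|v\|)$ is homeomorphic to the set $E_\tau$ of the game that is averaged along $d$ and taxed with $q=-v$. This set is acyclic by Proposition 3.1. By (T1), the preimage under $\pi_d$ of every nonempty compact convex subset of the ball is acyclic. In particular, $Y$ is acyclic.

Now put

$$L((x,u),d):=\frac{f(x,d)+d^\top u+r}{1+\|u\|},\qquad L(\omega,d):=d^\top\omega .$$

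This function is continuous on $Y\times\mathbb R^n$ and convex in $d$. By (2), the set $\{L(\cdot,d)\ge0\}$ is the preimage under $\pi_d$ of

$$\Big\{z\ \Big|\ \|z\|\le1,\ \ d^\top z+(1-\|z\|)\big(\tfrac\alpha2\|d\|^2+r\big)\ge0\Big\},$$

which is compact, convex, and contains $0$. Lemma 3.2 shows that $\bigcap_d\{L(\cdot,d)\ge0\}$ is acyclic. This intersection contains no point $\omega$, as the choice $d=-\omega$ shows. So it equals $T_\tau$, and the claim is proved.

Finally, consider $T:=\{(x,u,\tau)\mid\tau\in\Delta,\ (x,u)\in T_\tau\}$. It is closed by Lemma 2.1, and it is bounded, as one sees by taking $d=-u/\|u\|$. By the claim and (T1), $T$ is acyclic. Its fiber over $x$ is convex, and it is nonempty exactly if $G(x,\lambda)\le t$ for some $\lambda\ge0$. By Proposition 2.2(a) this means $V(x)\le t$. Hence (c) follows from (T1). □

**Remark 3.4** Under (c), every sublevel set of $V$ is connected and contains $E\neq\emptyset$. So every strict local minimizer of $V$ is an equilibrium.

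The simplest fully invariant class consists of the games with $F(x)=Mx+q$ and constraints $Ax\le b$, where $M$, $A$ and the owners are fixed and $(q,b)$ varies. For this class the theorem says that the zero sets of $V$ are all acyclic if and only if all its sublevel sets are. ◊

## 4 Stationary Points

We call $\bar x\in W$ *stationary* for $V$ if

$$V(x)\ge V(\bar x)-o(\|x-\bar x\|)\qquad\text{as }x\to\bar x,\ x\in W,$$

and likewise for $\tilde V$. Every local minimizer is stationary. Where $V$ is Hadamard directionally differentiable, stationarity means that $V'(\bar x,h)\ge0$ for all tangent directions $h$ of $W$, which is the condition examined in [13].

To compare $V$ with its competitors, we use a broad notion. A *smooth reformulation* of a game consists of

- a nonempty closed convex set $Y\subset\mathbb R^k$ of any dimension,
- a continuously differentiable function $\Phi$ with compact sublevel sets on $Y$, and
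- a continuous map from $\operatorname{argmin}_Y\Phi$ onto $E$ with acyclic fibers.

The last map may, for instance, be the identity or a projection that forgets a compact convex set of multipliers. A stationary point of $\Phi$ on $Y$ is called spurious if it is not a global minimizer. The following observation is the standard deformation argument.

**Lemma 4.1** *If a game has a smooth reformulation without spurious stationary points, then $E$ is acyclic.*

**Proof.** Write $S(c):=\{y\in Y\mid\Phi(y)\le c\}$, and let $\min_Y\Phi<c_0<c_1$. The convex hull of $S(c_0)$ lies in some $S(c_2)$ with $c_2\ge c_1$.

Let $\Pi_Y$ be the projection onto $Y$. The continuous direction $h(y):=\Pi_Y(y-\nabla\Phi(y))-y$ satisfies $\nabla\Phi^\top h\le-\|h\|^2$. It has no zero on the compact set $S(c_2)\cap\{\Phi\ge c_0\}$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals $0$ up to $c_0$ and $1$ from $c_1$ on. For small $\varepsilon>0$, the map

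$$y\mapsto y+\varepsilon\chi(\Phi(y))h(y)$$

sends $S(c_2)$ into itself, fixes $S(c_0)$, and does not increase $\Phi$. It decreases $\Phi$ by a fixed amount on $S(c_2)\setminus S(c_1)$. So some iterate of it sends $S(c_2)$ into $S(c_1)$.

Thus the inclusion $S(c_0)\subset S(c_1)$ factors through a convex set. By (T3), $\operatorname{argmin}_Y\Phi$ is acyclic, and by (T1) so is $E$. □

The next lemma transfers stationary points from $V$ to $\tilde V$.

**Lemma 4.2** *Let $\bar x$ be a spurious stationary point of $V$. Then $\bar x$ is a spurious stationary point of the function $\tilde V$ of a suitably averaged and taxed game.*

**Proof.** Let $\bar d:=d(\bar x)\ne0$. Average the game along $\bar d$, and tax it with $\kappa=0$ and the vector $q$ determined by

$$F^{\bar d}(\bar x)+q+\alpha\bar d=\nabla_df(\bar x,\bar d).$$

Let $\tilde f,\tilde G,\tilde V$ refer to the new game. Since $\nabla_d\tilde f(\bar x,\bar d)=\nabla_df(\bar x,\bar d)$, the problems defining $V(\bar x)$ and $\tilde V(\bar x)$ have the same solution $\bar d$ and the same multipliers. In particular $\tilde V(\bar x)>0$. By (2), the difference $\tilde f(x,\bar d)-f(x,\bar d)=q^\top\bar d$ does not depend on $x$. Hence $\nabla_x\tilde G(\bar x,\bar\lambda)=\nabla_xG(\bar x,\bar\lambda)$ for each of these multipliers $\bar\lambda$.

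Let $x_k\to\bar x$ in $W$, and choose bounded optimal multipliers $\lambda_k$ for $\tilde V(x_k)$. Along a subsequence they converge to some $\bar\lambda$, which is optimal at $\bar x$ by continuity. Up to terms of order $o(\|x_k-\bar x\|)$, we obtain

$$\begin{aligned}\tilde V(x_k)-\tilde V(\bar x)&\ge\tilde G(x_k,\lambda_k)-\tilde G(\bar x,\lambda_k)=\nabla_x\tilde G(\bar x,\bar\lambda)^\top(x_k-\bar x)\\&=G(x_k,\bar\lambda)-G(\bar x,\bar\lambda)\ge V(x_k)-V(\bar x).\end{aligned}$$

As the sequence was arbitrary, $\bar x$ is stationary for $\tilde V$. □

We can now state the main result.

**Theorem 4.3** *Let $\mathcal G$ be an open invariant class. Suppose that every game in $\mathcal G$ has a smooth reformulation without spurious stationary points or, more generally, that every game in $\mathcal G$ has an acyclic equilibrium set. Then the following holds for every game in $\mathcal G$ and every $\alpha>0$.*

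*(a) Every stationary point of $\tilde V$ is an equilibrium.*

*(b) If $\mathcal G$ is fully invariant, every stationary point of $V$ is an equilibrium.*

**Proof.** By Lemma 4.1 we may assume that all equilibrium sets are acyclic. By Lemma 4.2 it suffices to prove (a). The idea is to turn a spurious stationary point into a trap by a small change of one cost function, which contradicts Theorem 3.3.

Let $\bar x$ be stationary with $\tilde V(\bar x)>0$. Write $d(x)$ for the maximizer defining $\tilde V(x)$, and choose $\nu$ with $d^\nu(\bar x)\ne0$. Let $e\in\mathbb R^n$ have the block $d^\nu(\bar x)/\|d^\nu(\bar x)\|$ in position $\nu$ and zeros elsewhere. Choose $\eta_0\in C_c^\infty(\mathbb R^n)$ with $\eta_0(z)=-\|z\|^2e^\top z$ for $\|z\|\le2$. Then $\nabla\eta_0(0)=0$, and

$$-e^\top\nabla\eta_0(z)=\|z\|^2+2(e^\top z)^2\ge1\qquad\text{for }\|z\|=1 .$$

Add $\eta(x):=\varepsilon\rho^2\eta_0((x-\bar x)/\rho)$ to $\theta_\nu$. The number $\sup\|\nabla^2\eta\|$ is proportional to $\varepsilon$ and independent of $\rho$. So we can fix $\varepsilon>0$ such that the new game lies in $\mathcal G$ for all $\rho>0$.

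Let $\tilde V_\eta$ be its gap function. The sets $D(x)$ are unchanged, so

$$\tilde V_\eta(\bar x)=\tilde V(\bar x),\qquad \tilde V_\eta(x)\ge\tilde V(x)-d^\nu(x)^\top\nabla_{x^\nu}\eta(x)\quad\text{on }W.$$

Now let $\rho\to0$. For $x\in W$ with $\|x-\bar x\|=\rho$, stationarity and the continuity of $d(\cdot)$ give

$$\tilde V_\eta(x)\ge\tilde V(\bar x)+\varepsilon\rho\|d^\nu(\bar x)\|-o(\rho)>\tilde V(\bar x).$$

For $x\in W$ with $\|x-\bar x\|\le\rho$, we have $\tilde V_\eta(x)\ge\tilde V(x)-O(\rho)>0$.

Hence, for small $\rho$, the set $\{\tilde V_\eta\le\tilde V(\bar x)\}$ contains $\bar x$ and misses the sphere of radius $\rho$ around $\bar x$. It also contains an equilibrium of the new game, which must lie outside this sphere. So it is disconnected, contrary to Theorem 3.3. □

## 5 Linear Constraints

In this section $g(x)=Ax-b$, so $V$ is the function of [13] and $B$ is constant. Row $i$ of $A$ has the blocks $a_{i\nu}^\top$. We put

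$$w_i(d):=\max_{\nu\in O_i}a_{i\nu}^\top d^\nu$$

and call $(d,\mu)\in\mathbb R^n\times\mathbb R^m$ *compatible* if $\mu_i>0\iff w_i(d)>0$ for all $i$. Sign conditions of the following kind extend the $P_0$-property. Related ones for the extended linear complementarity problem appear in [10, 18].

We need a counterpart of Lemma 3.2 for open sets, in the spirit of Klee's intersection theorem [16].

**Lemma 5.1** *Let $\ell_1,\dots,\ell_r$ be continuous functions on a topological space. If $\{\ell>0\}$ has the singular homology of a point for every convex combination $\ell$ of them, then so has $\{\ell_1>0,\dots,\ell_r>0\}$.*

**Proof.** Let $r=2$, and put $U_c:=\{(1-c)\ell_1+c\ell_2>0\}$ and $I[a,b]:=U_a\cap U_b$. For $0\le a<c<b\le1$ we have

$$I[a,c]\cup I[c,b]=U_c,\qquad I[a,c]\cap I[c,b]=I[a,b].$$

We use reduced homology including degree $-1$, which detects the empty set. By the Mayer-Vietoris sequence, a nonzero class of $I[a,b]$ stays nonzero in $I[a,c]$ or in $I[c,b]$. Starting from a nonzero class of $I[0,1]$, bisection gives intervals shrinking to a point $c$ on all of which it stays nonzero. But a representing cycle bounds a chain in $U_c$. This chain has compact support, so it lies in $I[a,b]$ for $a,b$ near $c$. This is a contradiction.

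For $r>2$, apply the case $r=2$ to $\ell_r$ and any convex combination of the other functions. Then use induction in the space $\{\ell_r>0\}$. □

**Proposition 5.2** *Suppose that $\inf_{x\in\mathbb R^n}\|DF(x)^\top d+A^\top\mu\|>0$ for every compatible pair with $d\ne0$. Then $E$ is acyclic.*

**Proof.** Consider the cone

$$Y:=\{(x,z,\lambda)\mid z\in\mathbb R^m_+,\ \lambda\ge0,\ z_i|\lambda_i|=0\text{ for all }i\}.$$

For $c>0$ and arbitrary $(d,\mu)$, define on $Y$

$$\ell:=c+d^\top(F(x)+B\lambda)+\mu^\top(Ax+z-b)=\varphi(x)+\sum_{i=1}^m\Big(\mu_iz_i+\sum_{\nu\in O_i}\lambda_{i\nu}a_{i\nu}^\top d^\nu\Big),$$

where $\varphi(x):=c+d^\top F(x)+\mu^\top(Ax-b)$. We claim that $\{\ell>0\}$ is contractible.

*Case 1: the pair is not compatible.* Suppose $\mu_i>0\ge w_i(d)$ for some $i$. Shrinking $\lambda_i$ to zero does not decrease $\ell$. Afterwards $z_i\ge0$ is free. For each value of the remaining variables, the admissible $z_i$ form a convex set that contains all large numbers. Hence the set retracts onto the graph of a continuous function over a cone. If instead $\mu_i\le0<w_i(d)$, shrink $z_i$ to zero and argue in the same way with $\lambda_i$.

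*Case 2: the pair is compatible, and $d\ne0$ or $A^\top\mu\neq0$.* Then $\|\nabla\varphi\|$ is bounded away from zero. Choose a bounded smooth vector field along which $\varphi$ grows at a rate bounded away from zero. Its flow gives a homeomorphism $\mathbb R^n\cong\varphi^{-1}(0)\times\mathbb R$ whose last coordinate is $\varphi$. So $\varphi^{-1}(0)$ is contractible, and $\{\ell>0\}$ is homeomorphic to the product of $\varphi^{-1}(0)$, $(0,\infty)$ and a cone.

*Case 3: the pair is compatible, $d=0$ and $A^\top\mu=0$.* Then $\mu\le0$, and $W\neq\emptyset$ gives $\mu^\top b\le0$. Thus $\varphi$ is a positive constant, and $\{\ell>0\}$ is star-shaped about the origin.

By the claim and Lemma 5.1, for every $\varepsilon>0$ the set

$$Y_\varepsilon:=\{(x,z,\lambda)\in Y\mid\|F(x)+B\lambda\|_\infty<\varepsilon,\ \ \|z-s(x)\|_\infty<\varepsilon\}$$

has the homology of a point.

Let $U_\varepsilon$ be the open set of all $x$ with $\min_is_i(x)>-\varepsilon$ for which some $\lambda\ge0$ satisfies $\|F(x)+B\lambda\|_\infty<\varepsilon$ and has $\lambda_i=0$ whenever $s_i(x)\ge\varepsilon$. The projection to $x$ maps $Y_\varepsilon$ into $U_\varepsilon$. The sets $U_\varepsilon$ are bounded, and by Lemma 2.1 their points accumulate only in $E$ as $\varepsilon\to0$. So $E$ is nonempty, and the $U_\varepsilon$ form a basis of its neighborhoods.

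A multiplier that works for $x\in U_\varepsilon$ also works nearby, so a partition of unity yields a continuous choice $\lambda(x)$. Together with $z_i(x):=\max\{s_i(x)-\varepsilon,0\}$, it maps $U_\varepsilon$ into $Y_{2\varepsilon}$. Thus the inclusion $U_\varepsilon\subset U_{2\varepsilon}$ factors through $Y_{2\varepsilon}$, and (T3) completes the proof. □

We now fix the coupling matrix $A$ with its owners. Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_N$ be a set of $n\times n$ matrices, given block row by block row. Each $\mathcal M_\nu$ is a nonempty open convex subset of the space of $n_\nu\times n$ matrices with symmetric $\nu$-th block, and this block is positive definite throughout $\mathcal M_\nu$. A constraint is *private* if it has one owner and involves only that player's variables.

Let $\mathcal G(\mathcal M,A)$ be the class of all games with the following two properties.

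- The Jacobians $DF(x)$, $x\in\mathbb R^n$, lie in a compact subset of $\mathcal M$.
- The constraints are the rows of $A$, with any right-hand sides, together with finitely many arbitrary private linear constraints.

This class is open and fully invariant.

Fixing $M\in\mathcal M$ and the private rows gives a *quadratic family* with $F(x)=Mx+q$. Its data are $q$ and the vector $b$ of all right-hand sides. A *merit function* for the family is a function $\Phi(x,q,b)\ge0$ that is jointly continuous on $\{(x,q,b)\mid x\in W(b)\}$ and vanishes exactly at the equilibria.

**Theorem 5.3** *For $\mathcal G=\mathcal G(\mathcal M,A)$ and $\alpha>0$, the following statements are equivalent.*

*(a) There are no $M\in\mathcal M$ and no compatible pair $(d,\mu)$ for $A$ with $d\ne0$ and*

$$(d^\nu)^\top\big(M^\top d+A^\top\mu\big)^\nu\le0,\qquad\nu=1,\dots,N. \tag{3}$$

*(b) For every game in $\mathcal G$, every stationary point of $V$ is an equilibrium.*

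*(c) For every game in $\mathcal G$, every local minimizer of $V$ on $W$ is an equilibrium.*

*(d) Every quadratic family in $\mathcal G$ has a merit function such that, for all data, every local minimizer of $\Phi(\cdot,q,b)$ on $W(b)$ is an equilibrium.*

**Proof.** (a)⇒(b): Consider a game in $\mathcal G$ and a pair with $d\neq0$ that is compatible for its full constraint matrix. A private row $j$ of player $\nu$ satisfies $\mu_ja_{j\nu}^\top d^\nu\ge0$. So if $M^\top d+\sum_i\mu_ia_i$, summed over all rows, vanished for some $M\in\mathcal M$, then the coupling rows would satisfy (3). By (a) and compactness of the closure of the range of $DF$, Proposition 5.2 applies. Now (b) follows from Theorem 4.3.

(b)⇒(c) is clear. For (c)⇒(d) take $\Phi=V$, which is jointly continuous by the proof of Proposition 2.2.

(d)⇒(a): Suppose that (3) holds, and let $S:=\{\nu\mid d^\nu\neq0\}$. After replacing $M$ by $M-\delta I\in\mathcal M$ with a small $\delta>0$, the inequalities are strict for $\nu\in S$. Put

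$$\beta_{\nu\nu'}:=(d^\nu)^\top M_{\nu\nu'}d^{\nu'},\qquad\omega_{i\nu}:=a_{i\nu}^\top d^\nu .$$

We say that $\nu$ *presses on* row $i$ if $\nu\in O_i$ and $\omega_{i\nu}>0$. A *certificate* for a nonempty set $S'\subset S$ is a pair $(c,\mu')$ with $c\in\mathbb R^{S'}_+$ and

$$\sum_{\nu\in S'}c_\nu\beta_{\nu\nu'}+\sum_i\mu'_i\omega_{i\nu'}<0\qquad\text{for all }\nu'\in S',$$

where $\mu'_i\ge0$ if a member of $S'$ presses on row $i$, and $\mu'_i\le0$ otherwise. The set $S$ has the certificate $((1,\dots,1),\mu)$. Let $S'$ be a minimal set that has one. By Carathéodory's theorem, we may assume that its certificate has at most $|S'|$ nonzero coefficients.

Use private constraints to confine each $\nu\in S'$ to the segment $x^\nu=\xi_\nu d^\nu$, $0\le\xi_\nu\le1$, and all other players to $\{0\}$. Every coupling row not mentioned below gets a right-hand side so large that it is never active.

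*Suppose that $S'=\{\nu\}$.* Since $\beta_{\nu\nu}>0$, the only nonzero coefficient is some $\mu'_i$ with $\mu'_i\omega_{i\nu}<0$. The sign rules force $\omega_{i\nu}>0$ and $\nu\notin O_i$. Take $b_i=\omega_{i\nu}/2$, and choose $q^\nu$ so that the cost of $\nu$ decreases along his segment. His best response $\xi_\nu=1$ violates row $i$, so $E=\emptyset$, although $0\in W$. The global minimizers of any merit function are then spurious.

*Suppose that $|S'|\ge2$.* By minimality, deleting any $\nu$ from $S'$ must destroy the certificate. So either $c_\nu>0$, or there is a row $i(\nu)$ with $\mu'_{i(\nu)}>0$ on which no other member of $S'$ presses. This accounts for $|S'|$ distinct nonzero coefficients, hence for all of them.

Let $S_1:=\{\nu\in S'\mid c_\nu>0\}$ and $S_2:=S'\setminus S_1$. Let $R$ be the square matrix with rows $(\beta_{\nu\nu'})_{\nu'\in S'}$ for $\nu\in S_1$ and $(\omega_{i(\nu)\nu'})_{\nu'\in S'}$ for $\nu\in S_2$. The certificate is a vector $p>0$ with $p^\top R<0$. For $\varepsilon\ge0$ choose the data as follows.

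- For $\nu\in S_1$, take $q^\nu:=-\varepsilon d^\nu/\|d^\nu\|^2$. The marginal cost of $\xi_\nu$ is then $(R\xi)_\nu-\varepsilon$.
- For $\nu\in S_2$, take $b_{i(\nu)}:=\varepsilon$ and a fixed $q^\nu$ that makes the marginal cost negative on the whole cube.

The point $\xi=0$ is always feasible, and it is an equilibrium for $\varepsilon=0$.

Let $\xi$ be any equilibrium with $\max_\nu\xi_\nu<1$. A player in $S_1$ presses on none of the selected rows and may increase his variable, so $(R\xi)_\nu\ge\varepsilon$. A player in $S_2$ must be blocked by row $i(\nu)$, so $(R\xi)_\nu=\varepsilon$. Hence $p^\top R\xi\ge\varepsilon\sum_\nu p_\nu$, which forces $\varepsilon=0$ and $\xi=0$.

Now let $\Phi$ be any merit function. By compactness, it is bounded away from zero on the feasible points with $\max_\nu\xi_\nu=1/2$, uniformly for small $\varepsilon$. On the other hand, its value at $\xi=0$ tends to zero with $\varepsilon$. For small $\varepsilon>0$, its minimum over the feasible points with $\max_\nu\xi_\nu\le1/2$ is therefore attained where $\max_\nu\xi_\nu<1/2$. This point is a local minimizer and not an equilibrium, so (d) fails. □

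The following examples show that both alternatives occur with shared constraints.

**Example 5.4** Let $N$ scalar players share the constraint $\sum_\nu x^\nu\le b$. Let $\mathcal M$ consist of the matrices

$$M_{\nu\nu'}=k_\nu\delta_{\nu\nu'}+h_\nu+e_{\nu\nu'},\qquad k_\nu>1,\quad h_\nu>0,\quad|e_{\nu\nu'}|<\frac1{2N},$$

where $\delta_{\nu\nu'}$ is the Kronecker symbol. Up to scaling, the class contains the Cournot games with decreasing linear demand and convex production costs with bounded second derivatives, as well as all nearby nonlinear games.

Suppose that (3) holds with $\|d\|_\infty=1$. Then

$$(M^\top d+A^\top\mu)^\nu=k_\nu d^\nu+c+e_\nu,\qquad c:=\mu+\sum_{\nu'}h_{\nu'}d^{\nu'},\qquad|e_\nu|<\tfrac12 .$$

If some $d^\nu=1$, then $c<-1/2$, and (3) excludes negative entries of $d$. Compatibility gives $\mu>0$, so $c>0$, a contradiction. If some $d^\nu=-1$, then $c>1/2$, $d\le0$ and $\mu\le0$, which is again contradictory. Hence all stationary points of $V$ are equilibria on this class. ◊

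**Example 5.5** Strong monotonicity is not enough. Harker's game [12] has the shared constraint $x^1+x^2\le b$ and the positive definite Jacobian

$$M=\begin{pmatrix}2&8/3\\5/4&2\end{pmatrix}.$$

The compatible pair $d=(-1,1/2)$, $\mu=3/2$ gives $M^\top d+A^\top\mu=(1/8,-1/6)$, so (3) holds strictly. For a suitable quadratic family with this Jacobian, every merit function therefore has spurious local minimizers.

If two players with $n_1=n_2=2$ share the two constraints $x^1+x^2\le b$, then (a) fails for every $\mathcal M$. To see this, take $d^1=(1,-2)$, $d^2=(-2,1)$ and $\mu=(K,K)$ with large $K$. ◊

**Remark 5.6** Stationarity cannot be tested with an arbitrary multiplier at a kink of $V$. Consider

$$\theta_1=\tfrac12(x^1-2)^2,\qquad\theta_2=\tfrac12(x^2-\tfrac12)^2,$$

with $0\le x^1\le1$, $0\le x^2\le2$ and the shared constraint $x^1+x^2\le2$. This game belongs to the class of Example 5.4.

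At $\bar x=(1,1)$, player 1 may place his whole multiplier on the shared constraint. Then $-\nabla_xG=(1,\,1-\frac1{2(1+\alpha)})$, which is normal to $W$ at $\bar x$. Nevertheless, $V(1,x^2)=(x^2-\frac12)^2/(2(1+\alpha))$ decreases when $x^2$ is lowered from $1$. A descent method that relies on Theorem 4.3 must therefore take all multipliers into account at such points. ◊

## 6 Final Remarks

On open, fully invariant classes, spurious stationary points of the Nikaido-Isoda function cannot be avoided by a better smooth reformulation of the kind considered in Section 4. They occur only if some equilibrium set of the class is not acyclic, and then all these reformulations fail as well. For the classes of Section 5, the same holds for local minimizers and all continuous merit functions.

The results have two limitations. First, they concern classes of games and make no claim about a single game whose equilibrium set happens to be acyclic. Second, Assumption 1.1(c) excludes constraints whose partial gradient vanishes at a point of $W$ without vanishing nearby, such as the disc in [13, Example 3.2], and curved constraints enter $V$ through their linearization. Whether Theorem 3.3 has an analogue for the unlinearized function under general player convex constraints remains open.
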